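# Estimator Selection for Modal Linear Regression: Exact Minimax Risk and Optimality of the Biweight Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal linear regression (MLR) fits a linear model to a conditional mode by maximizing a kernel-based objective function. The Biweight kernel is known to minimize the asymptotic mean squared error among non-negative kernels. We extend the comparison to all estimators. Over a class of distributions with bounded variance and skewness coefficients, we show that the MLR with a Biweight kernel is asymptotically minimax in mean squared error, including the constant, whenever the dimension $p$ and the sample size $n$ satisfy $p\to\infty$ and $p/n\to0$. For each fixed $p$, its minimax efficiency is at least $\max\{0.890,\,1-4/(7p-3)\}$, and it attains the optimal bias–variance tradeoff exactly. We also give local versions for heteroscedastic models, and a data-driven bandwidth whose risk comes arbitrarily close to the minimax risk when $p\to\infty$.

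**Index Terms:** Modal linear regression, Optimal kernel, Biweight kernel, Minimax risk, Exact constant, Bandwidth selection

## I. Introduction

Modal linear regression (MLR) [1]–[3] models the most probable value of an output as a linear function of an input. It remains consistent under skewed and heteroscedastic noise, and its accuracy depends on a kernel chosen by the user.

Yamasaki and Tanaka [4] showed that a Biweight kernel minimizes the asymptotic mean squared error (AMSE) of the MLR parameter among non-negative kernels. They later treated higher-order kernels with a minimum number of sign changes [5]. Both results compare the MLR only with itself, under a restriction on the sign of the kernel. In this paper, we ask two further questions: "can a kernel that changes sign do better?" and "can any other estimator do better?". We judge an estimator by its worst-case mean squared error (MSE) over a class that bounds the variance coefficient in the AMSE and a finite-scale version of its bias coefficient.

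In Section III, we expand the actual MSE of the MLR uniformly over this class, for any dimension $p=o(n)$. The expansion covers the Biweight kernel, which is not smooth enough for the asymptotic normality theorem in [4]. It shows that the Biweight kernel is the unique optimal kernel even when sign changes are allowed.

Section IV gives the main result, Theorem 3. When $p\to\infty$ and $p/n\to0$, the optimal AMSE found in [4] is asymptotically the minimax risk over all estimators. For fixed $p$, the minimax risk is at least 89 percent of it, and the relative gap is $O(1/p)$. To our knowledge, no minimax constant was previously known for the MLR.

Section V treats bandwidth selection, and Section VI concludes. All proofs are in the Appendix.

## II. Existing Research on MLR and Minimax Efficiency

Let $(X,Y)\in\mathbb R^p\times\mathbb R$ follow a distribution $P$ with $Y=\tilde\theta^\top X+\epsilon$, where the conditional density $f(u|x)$ of $\epsilon$ is largest at $u=0$. Primes denote derivatives in $u$. Given $n$ iid samples, the MLR estimator $\hat\theta$ maximizes

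$$
O(\theta)=\frac1n\sum_{i=1}^n w(x_i)K_h(y_i-\theta^\top x_i),\qquad K_h(u)=h^{-1}K(u/h). \tag{1}
$$

The ordinary MLR has $w\equiv1$; other weights are needed only in Section IV-B. Put $a(x)=-f''(0|x)$ and

$$
A=\mathrm E[w(X)a(X)XX^\top],\quad B=\mathrm E[w(X)^2f(0|X)XX^\top],\quad \Sigma=A^{-1}BA^{-1},\quad v(P)=\operatorname{tr}\Sigma .
$$

Let $\tilde b=\mathrm E[w(X)f'''(0|X)X]$, $U=\int u^2K$ and $V=\int(K')^2$. For $w\equiv1$ and fixed $P$, the AMSE derived in [4] is

$$
\frac{h^4U^2\|A^{-1}\tilde b\|^2}{4}+\frac{V\,v(P)}{nh^3}. \tag{2}
$$

Using [6], Theorem 2 of [4] shows that the best non-negative kernel for (2) is the Biweight kernel $K(u)=\frac{15}{16}\{(1-u^2)_+\}^2$, for which $U=1/7$ and $V=15/7$. With $v=v(P)$ and $\beta=\|A^{-1}\tilde b\|$, the optimal bandwidth and the resulting AMSE are

$$
\tilde h(v,\beta)=\Big(\frac{315\,v}{n\beta^2}\Big)^{1/7},\qquad
R^*(v,\beta)=\frac{\beta^2\tilde h^4}{84}=\frac{315^{4/7}}{84}\,\beta^{6/7}\Big(\frac vn\Big)^{4/7}. \tag{3}
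$$

The sign restriction cannot simply be dropped, because the criterion then has infimum zero [5, Prop. 1]. A wider comparison therefore needs a worst-case formulation.

For the mode of a density, minimax rates are known [7]–[9]. For linear functionals, Sacks and Ylvisaker [10] introduced classes that bound a Taylor remainder at one point, and found optimal linear estimators over them. Donoho and Liu [8] compared such estimators with all estimators through hardest one-dimensional subproblems, and [11], [12] did so for local polynomial regression. Low [13] characterized optimal bias–variance tradeoffs.

Our skewness bound is of the type in [10]. The extremal problem behind Theorem 2 is the one for derivative estimation in [10], [12], and our fixed-$p$ lower bounds adapt the ideas of [8], [13]. That linear procedures become exactly minimax in high dimension goes back to Pinsker [14]. The main new steps here are the uniform expansion for $p=o(n)$ and a $p$-dimensional least favorable family whose conditional modes are exactly linear.

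## III. Worst-case MSE and Optimal Kernel

### A. Uniform Expansion of MLR Parameter

Throughout, $n\to\infty$, and $p=p_n\ge1$ is any sequence with $p/n\to0$. A constant $p$ is allowed.

**Definition 1 (regular distribution).** The class $\mathcal F_M$ consists of the distributions with $\|\tilde\theta\|\le M$ that satisfy the following for all $x$, $u$ and unit vectors $e$.

- (R1) $\mathrm E[(e^\top X)^2]\ge1/M$ and $\mathrm E\exp\{(e^\top X)^2/M^2\}\le2$.
- (R2) $f(\cdot|x)\in C^2$, $|f^{(j)}(u|x)|\le M$ for $j=0,1,2$, and $|f''(u|x)-f''(0|x)|\le M|u|^{1/4}$.
- (R3) $f(u|x)\le f(0|x)-M^{-1}\min(u^2,1)$.

We assume $M^{-2}\le w\le M^2$, and take $\hat\theta$ to be any measurable maximizer of (1) over $\|\theta\|\le2M$.

**Definition 2 (skewness coefficient).** Fix $r\in(0,\infty]$, and let

$$
\gamma(u)=A^{-1}\mathrm E\Big[w(X)X\,\frac{f(u|X)-f(-u|X)}2\Big],\qquad
\beta(P)=\sup_{0<u<r}\frac{6\|\gamma(u)\|}{u^3}.
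$$

If $f'''$ exists and is bounded, then $6\gamma(u)/u^3\to A^{-1}\tilde b$ as $u\to0$. Thus $\beta(P)$ decreases to the bias coefficient $\|A^{-1}\tilde b\|$ of (2) as $r\to0$.

**Definition 3 (admissible kernel).** A kernel $K$ is *admissible* if it is even, $K'$ exists and is Lipschitz, $\int K=1$, and $\int(1+|u|^3)(|K|+|K'|)\,du<\infty$.

There is no condition on the sign or the order. The Biweight, Triweight and Gaussian kernels and their usual higher-order versions are admissible.

**Theorem 1.** *Let $K$ be admissible, $h\asymp(p/n)^{1/7}$, and $\beta>0$. Define*

$$
\Delta=-\frac{1}{nh^2}A^{-1}\sum_{i=1}^nw(x_i)K'(\epsilon_i/h)\,x_i,\qquad
b_h=-\frac1h\int K'(u)\gamma(hu)\,du .
$$

*Uniformly over $P\in\mathcal F_M$ with $\beta(P)\le\beta$, we have $\mathrm E\Delta=b_h$, $\;nh^3\operatorname{Cov}\Delta=V\Sigma+O(h)$ in operator norm, and*

$$
\mathrm E\|\hat\theta-\tilde\theta-\Delta\|^2=O(h^{17/4}). \tag{4}
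$$

*Consequently,*

$$
\mathrm E\|\hat\theta-\tilde\theta\|^2=\|b_h\|^2+\frac{V\,v(P)}{nh^3}+o(h^4). \tag{5}
$$

For a fixed $P\in\mathcal F_M$ with bounded $f'''$, dominated convergence gives $b_h=h^2UA^{-1}\tilde b/2+o(h^2)$. Hence (2) is the leading term of the actual MSE, for the Biweight kernel as well.

### B. Optimal Kernel without Sign Restriction

Let $w\equiv1$, fix $\bar v,\beta>0$, put $v=\bar vp$, and define

$$
\mathcal P=\{P\in\mathcal F_M:\ v(P)\le v,\ \beta(P)\le\beta\}.
$$

This class allows heteroscedastic and skewed noise. Whenever it is used, $M$ is any constant above a threshold that depends only on $\bar v$. Let

$$
\bar U=\frac13\int|u^3K'(u)|\,du .
$$

This equals $U$ if $K$ is non-increasing on $[0,\infty)$.

**Theorem 2.** *For every admissible $K$ and $h\asymp(p/n)^{1/7}$,*

$$
\sup_{P\in\mathcal P}\mathrm E\|\hat\theta-\tilde\theta\|^2=(1+o(1))\Big\{\frac{h^4\bar U^2\beta^2}{4}+\frac{Vv}{nh^3}\Big\}. \tag{6}
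$$

*The expression in braces is at least $R^*(v,\beta)$. Equality holds if and only if $K_h$ is the Biweight kernel with bandwidth $\tilde h(v,\beta)$.*

A higher-order kernel makes $U$ vanish, but it cannot make $\bar U$ vanish. Its advantage for smoother densities is therefore lost over $\mathcal P$.

## IV. Minimax Risk and its Attainment

### A. Optimality among All Estimators

Let $\varphi$ be the standard normal density, and put

$$
\eta_0=\frac73\Big(\frac34\Big)^{4/7}\exp\Big(-\frac12\Big)\int\frac{\varphi(y)}{\cosh y}\,dy=0.8900\ldots,\qquad
\eta_p=\max\Big\{\eta_0,\ 1-\frac4{7p-3}\Big\}.
$$

**Theorem 3.** *Let $\hat\theta$ be the ordinary MLR estimator with the Biweight kernel and bandwidth $\tilde h(v,\beta)$. With the infimum taken over all estimators $T$,*

$$
(\eta_p-o(1))R^*(v,\beta)\le\inf_T\sup_{P\in\mathcal P}\mathrm E\|T-\tilde\theta\|^2
\le\sup_{P\in\mathcal P}\mathrm E\|\hat\theta-\tilde\theta\|^2=(1+o(1))R^*(v,\beta).
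$$

*In particular, if $p\to\infty$ and $p/n\to0$, then $\hat\theta$ is asymptotically minimax, and*

$$
\inf_T\sup_{P\in\mathcal P}\mathrm E\|T-\tilde\theta\|^2=(1+o(1))\,\frac{315^{4/7}}{84}\,\beta^{6/7}\Big(\frac vn\Big)^{4/7}.
$$

Table I lists the guaranteed efficiency. By Theorems 2 and 3, no other admissible kernel with a bandwidth of this order is asymptotically minimax. For example, the worst-case MSE of the Gaussian kernel at its best bandwidth is about $1.12R^*$.

**TABLE I.** Lower bound on the minimax efficiency of the Biweight MLR.

| $p$ | 1–5 | 6 | 10 | 20 | 50 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\eta_p$ | 0.890 | 0.897 | 0.940 | 0.970 | 0.988 | 0.994 | 1 |

The proof also explains why the Biweight kernel appears. Moving the mode adds a linear term to the density near its peak. After rescaling, this term is $u$, and an unknown skewness can cancel up to $|u|^3$ of it. What remains visible is

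$$
\psi_*(u)=u(1-u^2)_+,
$$

which is proportional to the derivative of the Biweight kernel.

### B. Local Optimality and Bias–Variance Tradeoff

The lower bound is not caused by a few exceptional distributions. It holds in shrinking neighborhoods of smooth models, even when the distribution of $X$ is known.

**Definition 4 (center and neighborhood).** A *center* is a distribution $P_0\in\mathcal F_{M/2}$ whose conditional density satisfies $f_0(\cdot|x)\in C^3$, $|f_0'''|\le M$ and $\int_{\{f_0>0\}}(f_0')^2/f_0\,du\le M$ for all $x$. Its *neighborhood* $\mathcal N$ of radius $\varepsilon_n$ consists of the $P\in\mathcal F_M$ that have the same distribution of $X$ as $P_0$ and satisfy

$$
\beta(P)\le\beta,\qquad \|\tilde\theta-\tilde\theta_0\|\le\varepsilon_n,\qquad \max_{j\le2}\sup_{u,x}|f^{(j)}-f_0^{(j)}|\le\varepsilon_n .
$$

The subscript $0$ refers to $P_0$. In this subsection, both the estimator and the coefficients $v(P),\beta(P)$ use the weight $w(x)=a_0(x)/f_0(0|x)$. None of them changes when $w$ is rescaled. If $\epsilon$ and $X$ are independent under $P_0$, we therefore recover the ordinary MLR.

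**Theorem 4.** *Let $P_0=P_{0,n}$ be centers with $\limsup_n\beta(P_0)<\beta$. Let $\varepsilon_n\to0$ and $\varepsilon_n(n/p)^{1/14}\to\infty$. Put $v_0=v(P_0)$ and $R^*=R^*(v_0,\beta)$, and let $\hat\theta$ use the Biweight kernel with bandwidth $\tilde h(v_0,\beta)$.*

*(i) We have $\sup_{\mathcal N}\mathrm E\|\hat\theta-\tilde\theta\|^2\le(1+o(1))R^*$.*

*(ii) For a constant $C_M$ depending only on $M$,*

$$
\inf_T\sup_{\mathcal N}\mathrm E\|T-\tilde\theta\|^2\ge\big(\max\{\eta_0,\,1-C_M/p\}-o(1)\big)R^* .
$$

*If $\Sigma_0$ is a multiple of the identity, the maximum can be replaced by $\eta_p$.*

*(iii) If an estimator satisfies $\|\mathrm ET-\tilde\theta\|\le b_n$ and $\operatorname{Cov}T\preceq\Gamma_n$ throughout $\mathcal N$, then*

$$
b_n^2+\operatorname{tr}\Gamma_n\ge(1-o(1))R^* .
$$

*For fixed $p$, the estimator $\hat\theta$ satisfies such bounds with $b_n^2+\operatorname{tr}\Gamma_n=(1+o(1))R^*$.*

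Part (iii) shows that the Biweight MLR is exactly optimal in every fixed dimension when bias and covariance are bounded separately.

## V. Bandwidth Selection

The bandwidth $\tilde h$ depends on $v$ and $\beta$. When $p\to\infty$, neither needs to be known. We use a hold-out version of the comparison with an undersmoothed estimator proposed in [15].

Fix $\alpha\in(0,1/2)$, let $h_0=(p/n)^{1/7}$, and use the ordinary Biweight MLR in the following steps.

1. Compute a pilot $\check\theta$ with bandwidth $\alpha h_0$ from the first $\lceil\alpha n\rceil$ samples.
2. Compute $\hat\theta_k$ with bandwidth $k\alpha h_0$ from the remaining samples, for $k=1,\dots,\lceil\alpha^{-2}\rceil$.
3. Output $\hat\theta_{\hat k}$, where $\hat k$ minimizes $\|\hat\theta_k-\check\theta\|$.

**Theorem 5.** *Let $p\to\infty$ and $p/n\to0$. There are $C,\alpha_0>0$, depending only on $\bar v$ and $\beta$, such that for every $\alpha\le\alpha_0$,*

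$$
\limsup_{n\to\infty}\ \frac{\sup_{P\in\mathcal P}\mathrm E\|\hat\theta_{\hat k}-\tilde\theta\|^2}{R^*(v,\beta)}\le1+C\alpha .
$$

## VI. Conclusion

First, a uniform expansion of the MSE (Theorem 1) showed that the Biweight kernel is uniquely optimal without any sign restriction (Theorem 2).

Secondly, the Biweight MLR is asymptotically minimax among all estimators when $p\to\infty$ and $p/n\to0$, and at least 89 percent efficient in every dimension (Theorem 3). Its optimality also holds locally (Theorem 4) and can be approached with a data-driven bandwidth (Theorem 5).

For fixed $p$, we have not determined the minimax MSE constant; it lies between $\eta_p$ and $1$ times that of $R^*$. Our tail and separation conditions (R1) and (R3) are stronger than those in [4], and the weight in Theorem 4 depends on the center. The results concern the global maximizer of (1), and do not address its computation.

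## Appendix

Positive constants $c,C$ may depend on $M,\beta,r$, on fixed functions such as $K$, and on the constants in $h\asymp(p/n)^{1/7}$. They never depend on $n$, $p$ or $P$. We take $n$ large, and measure matrix remainders in operator norm.

Condition (R3) gives $f'(0|x)=0$, $a(x)\ge2/M$ and $f(0|x)\ge1/M$. Hence the eigenvalues of $A,B,\Sigma$ lie in $[c,C]$, and $v(P)\asymp p$. By (R1) and the Cauchy–Schwarz inequality, every scalar random variable $\xi$ satisfies

$$
\|\mathrm E[X\xi]\|\le C(\mathrm E\xi^2)^{1/2}. \tag{7}
$$

We use the following standard facts [16, Ch. 2 and 4].

- An average of $n$ iid variables with sub-exponential norm at most $L$ is within $CL(\sqrt{z/n}+z/n)$ of its mean with probability at least $1-2\exp(-z)$. For the sub-Gaussian norm, the term $z/n$ can be omitted.
- The sub-exponential norm of a product is at most the product of the sub-Gaussian norms.
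- For $\varepsilon\le1$, the unit ball and the unit sphere have $\varepsilon$-nets with at most $(3/\varepsilon)^p$ points.

### A. Proof of Theorem 1

*Step 1: the linear term.* Let $S=\nabla O(\tilde\theta)=A\Delta$. Since $K'$ is odd, a change of variables gives $\mathrm E\Delta=b_h$. We have $\|\gamma(u)\|\le\beta|u|^3/6$ for $|u|<r$. Since $\gamma$ is bounded by (7), also $\|\gamma(u)\|\le C|u|^3$ for all $u$. Therefore

$$
\|b_h\|\le\frac{\beta\bar Uh^2}{2}+Ch^2\int_{|u|\ge r/h}|u^3K'|\,du=\frac{\beta\bar Uh^2}{2}+o(h^2). \tag{8}
$$

The function $K'$ is bounded, being Lipschitz and integrable. From $|f(hu|x)-f(0|x)|\le Mh|u|$ we get

$$
nh^3\operatorname{Cov}S=\mathrm E\Big[w^2XX^\top\!\int K'(u)^2f(hu|X)\,du\Big]-h^3\,\mathrm ES\,\mathrm ES^\top=VB+O(h).
$$

This proves the covariance formula. As $p\asymp nh^7$, it also gives $\mathrm E\|\Delta\|^2=O(h^4)$. Thus (5) will follow from (4).

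*Step 2: the mean of the remainder.* Put

$$
\ell_\delta=w(X)\{K_h(\epsilon-\delta^\top X)-K_h(\epsilon)+\delta^\top X\,K_h'(\epsilon)\}.
$$

Let $D(\delta)=\mathrm E\ell_\delta$, and let $N(\delta)$ be the centered sample average of $\ell_\delta$. Then

$$
O(\tilde\theta+\delta)-O(\tilde\theta)=\delta^\top A\Delta+D(\delta)+N(\delta). \tag{9}
$$

With $F(s|x)=\int K(u)f(s+hu|x)\,du$,

$$
D(\delta)=\mathrm E\big[w\{F(\delta^\top X|X)-F(0|X)-\delta^\top X\,F'(0|X)\}\big].
$$

By (R2), $|F''(s|x)+a(x)|\le C(|s|^{1/4}+h^{1/4})$. Taylor's formula and (R1) give

$$
\big|D(\delta)+\tfrac12\delta^\top A\delta\big|\le C\|\delta\|^2(\|\delta\|^{1/4}+h^{1/4}). \tag{10}
$$

Also, $|F-f|\le Ch$ and $|F'(0|x)|\le Ch$. For $\|\delta\|\le3M$, (R3) therefore implies

$$
D(\delta)\le-c\,\mathrm E\min\{(\delta^\top X)^2,1\}+Ch\le-c\min(\|\delta\|^2,1)+Ch,
$$

where the last step uses (R1) and the Paley–Zygmund inequality. Using (10) inside a small fixed ball and this bound outside it, we obtain

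$$
D(\delta)\le-c\|\delta\|^2\qquad(\|\delta\|\le3M). \tag{11}
$$

*Step 3: the fluctuation of the remainder.* The Lipschitz constant of $K_h'$ is at most $Ch^{-3}$, so

$$
|\ell_\delta-\ell_{\delta'}|\le Ch^{-3}(|\delta^\top X|+|\delta'^\top X|)\,|(\delta-\delta')^\top X| .
$$

For $\|\delta\|,\|\delta'\|\le t$, this has sub-exponential norm at most $Ch^{-3}t\|\delta-\delta'\|$.

For each $k\ge1$, take a $2^{-k}t$-net of the ball of radius $t$ with at most $\exp(2kp)$ points. Take $\{0\}$ for $k=0$. Link each point to a nearest point of the preceding net, and apply the deviation bound to each link at level $k$ with $z+3kp$ in place of $z$. Since $N$ is continuous and $N(0)=0$, summing over $k$ shows that, with probability at least $1-2\exp(-z)$,

$$
\sup_{\|\delta\|\le t}|N(\delta)|\le Ch^{-3}t^2\Big(\sqrt{\frac{p+z}n}+\frac{p+z}n\Big).
$$

Similarly, a $1/2$-net of the sphere gives $\|S-\mathrm ES\|\le Ch^{-2}\sqrt{(p+z)/n}$ with probability at least $1-2\exp(-z)$. Integrating this tail gives $\mathrm E\|\Delta\|^4\le C$.

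Now take $z=nh^{13/2}\ge ch^{-1/2}$, so that $\sqrt{(p+z)/n}\le Ch^{13/4}$. Use the $O(\log(1/h))$ radii $t=2^jh^3$, $j\ge0$, needed to reach $3M$. We obtain an event $\mathcal E$ with $\Pr(\mathcal E^c)\le C\log(1/h)\exp(-ch^{-1/2})$ on which

$$
\|\Delta\|\le Ch,\qquad |N(\delta)|\le Ch^{1/4}(\|\delta\|^2+h^6)\quad(\|\delta\|\le3M). \tag{12}
$$

*Step 4: the maximizer.* Let $\hat\delta=\hat\theta-\tilde\theta$, and work on $\mathcal E$. Expression (9) is non-negative at $\hat\delta$, so (11) and (12) give $\|\hat\delta\|\le C(\|\Delta\|+h^3)\le Ch$.

The point $\tilde\theta+\Delta$ is feasible, so $O(\tilde\theta+\hat\delta)\ge O(\tilde\theta+\Delta)$. Applying (9), (10) and (12) at both points yields

$$
\tfrac12(\hat\delta-\Delta)^\top A(\hat\delta-\Delta)\le Ch^{1/4}(\|\Delta\|^2+h^6).
$$

The right-hand side has expectation $O(h^{17/4})$. Since $\|\hat\delta\|\le3M$ and $\mathrm E\|\Delta\|^4\le C$, the event $\mathcal E^c$ contributes at most $C\Pr(\mathcal E^c)^{1/2}=O(h^5)$ to the left-hand side of (4). This proves (4). ∎

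### B. A Least Favorable Family

Let $\Psi$ be the set of odd, smooth, compactly supported functions $\psi$ with $|u-\psi(u)|\le|u|^3$. Each of them has $\psi'(0)=1$. Write $\|\psi\|^2=\int\psi^2$.

The function $\psi_*$ has $\|\psi_*\|^2=16/105$ and is an $L^2$ limit of members of $\Psi$. To see this, replace $(\cdot)_+$ in its definition by its convolution with an even smooth probability density supported in a short interval. The resulting factor lies between $(1-u^2)_+$ and $1$.

**Lemma 1.** *In the setting of Theorem 4, fix $\psi\in\Psi$ and $\beta'\in(0,\beta)$. Let $h\asymp(p/n)^{1/7}$, and put*

$$
\rho=\frac{\beta'h^2}{6},\qquad \sigma^2=\frac1{nh^3\|\psi\|^2}.
$$

*For large $n$, there are $P_\theta\in\mathcal N$, $\|\theta\|\le\rho$, with MLR parameter $\tilde\theta_0+\theta$, such that the following hold uniformly in $\theta$.*

*(a) For $|u|\le h^{-1/2}$, we have $\gamma_\theta(hu)=-h\{u-\psi(u)\}\bar\theta$, where $\bar\theta$ does not depend on $u$ and $\|\bar\theta-\theta\|\le Ch^{5/2}$.*

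*(b) The likelihood $L_\theta$ of the $n$ samples is $C^1$ in $\theta$, its score has mean zero, and its Fisher information satisfies*

$$
\mathcal I(\theta)\preceq(1+Ch)\,\sigma^{-2}\Sigma_0^{-1}. \tag{13}
$$

*Proof.* *Construction.* We first make the peak exactly quadratic. Let $\chi$ be smooth and even, with $0\le\chi\le1$, $\chi=1$ on $[-2,2]$, and $\chi=0$ outside $[-3,3]$. Suppressing $x$, put $Q(u)=f_0(0)-a_0u^2/2$ and

$$
\bar f(u)=Z^{-1}\big[f_0(u)+\chi(u/\sqrt h)\{Q(u)-f_0(u)\}\big],
$$

where $Z=Z(x)$ normalizes $\bar f$. Since $|(Q-f_0)^{(j)}(u)|\le M|u|^{3-j}$, we have

$$
Z=1+O(h^2),\qquad \|(\bar f-f_0)^{(j)}\|_\infty\le Ch^{(3-j)/2}\quad(j\le3).
$$

On $|u|\le2\sqrt h$, the density $\bar f$ equals $\bar f(0)-\bar au^2/2$, where $\bar a=a_0/Z$.

For $|t|\le2h^{3/2}$, define

$$
g_t(u)=\bar f(u+t)+t\,\bar a\,h\,\psi(u/h).
$$

The second term integrates to zero. It is $O(h^{5/2})$, and it is supported where the first term exceeds $c$. Hence $g_t$ is a density. Moreover, $g_t'(0)=0$ and $g_t''(0)=-\bar a$.

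Choose a $C^1$ function $\tau$ with $\tau(s)=s$ for $|s|\le h^{3/2}$, $0\le\tau'\le1$, and $|\tau|\le2h^{3/2}$. Under $P_\theta$, let $X$ be distributed as under $P_0$, let the parameter be $\tilde\theta_0+\theta$, and let $\epsilon$ have conditional density $g_{\tau(\theta^\top x)}(\cdot|x)$.

*Regularity.* The difference $d=g_t-f_0$ satisfies $d'(0)=0$, $\|d^{(j)}\|_\infty\le Ch^{1/2}$ for $j\le2$, and $\|d'''\|_\infty\le Ch^{-1/2}$. Therefore

$$
|d(u)-d(0)|\le Ch^{1/2}\min(u^2,1),
$$

$$
|d''(u)-d''(0)|\le C\min(h^{1/2},h^{-1/2}|u|)\le Ch^{1/4}|u|^{1/4}.
$$

As $P_0\in\mathcal F_{M/2}$, it follows that $P_\theta\in\mathcal F_M$. In particular, the conditional mode is exactly $(\tilde\theta_0+\theta)^\top x$ for every $x$. The distance conditions of $\mathcal N$ hold because $h^{1/2}=o(\varepsilon_n)$. The matrix $A$ of $P_\theta$ is $\bar A=\mathrm E[w\bar aXX^\top]=A_0+O(h^2)$.

*Skewness.* For $|u|\le\sqrt h$, the odd part of $g_t$ is exactly $-t\bar a\{u-h\psi(u/h)\}$. This gives the formula in (a), with

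$$
\bar\theta=\bar A^{-1}\mathrm E[w\bar aX\,\tau(\theta^\top X)].
$$

Since $|\tau(s)-s|\le s^2h^{-3/2}$, (7) and (R1) give $\|\bar\theta-\theta\|\le Ch^{5/2}$. Hence

$$
6\|\gamma_\theta(u)\|/u^3\le\beta'+Ch^{1/2}\qquad(0<u\le\sqrt h).
$$

For $u>\sqrt h$, the term with $\psi$ vanishes. Shifting $\bar f$ by $t$ changes its odd part by

$$
\frac12\int_0^t\{\bar f'(z+u)-\bar f'(z-u)\}\,dz=O(|t|u).
$$

The odd part of $\bar f$ is $Z^{-1}\{1-\chi(u/\sqrt h)\}$ times that of $f_0$, and the latter is $O(u^3)$. Using $|\tau(s)|\le|s|$ and (7), we get

$$
\|\gamma_\theta(u)\|\le\|\gamma_0(u)\|+Ch^2u^3+Ch^2u\le\|\gamma_0(u)\|+Chu^3.
$$

Thus $\beta(P_\theta)\le\max\{\beta',\beta(P_0)\}+o(1)\le\beta$, and $P_\theta\in\mathcal N$.

*Information.* With $s=\theta^\top x$, the conditional density of $Y-\tilde\theta_0^\top X$ is

$$
q_s(y)=\bar f(y-s+\tau(s))+\tau(s)\,\bar a\,h\,\psi\big((y-s)/h\big).
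$$

It is a density for all real $s$ and is $C^1$ in $s$, so $\partial_sq_s=0$ wherever $q_s=0$. The function $\bar f'$ is integrable because $f_0$ has finite Fisher information. Each term of $\partial_sq_s$ thus integrates to zero, and the score has mean zero.

Let $i(s,x)=\int(\partial_sq_s)^2/q_s\,dy$. We have $i(s,x)\le C$ for all $s$. Indeed, on $|y-s|\le4\sqrt h$ we have $q_s\ge c$ and $|\partial_sq_s|\le C$. Elsewhere, the integrand is at most a translate of $Z^{-1}(f_0')^2/f_0$.

For $|s|\le h^{3/2}$, with $z=(y-s)/h$,

$$
\partial_sq_s(y)=\bar a\{h\psi(z)-s\psi'(z)\}, \tag{14}
$$

and $q_s=f_0(0)\{1+O(h^2)\}$ on the support of this function. Since $\int\psi\psi'=0$,

$$
i(s,x)=(1+O(h))\,h^3\|\psi\|^2\,a_0(x)^2/f_0(0|x).
$$

Our choice of $w$ gives $A_0=B_0=\mathrm E[a_0^2XX^\top/f_0(0|X)]=\Sigma_0^{-1}$. By (R1), $\Pr(|\theta^\top X|>h^{3/2})\le2\exp(-c/h)$. By the Cauchy–Schwarz inequality, this event contributes at most $Cn\exp(-c/(2h))$ in operator norm to

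$$
\mathcal I(\theta)=n\,\mathrm E[i(\theta^\top X,X)XX^\top].
$$

This proves (13). ∎

*Centers for $\mathcal P$.* Let $X$ consist of an intercept and $p-1$ independent standard normal variables. Let $\tilde\theta_0=0$, and let $\epsilon\sim N(0,s^2)$ be independent of $X$. Then $w$ is constant, $\beta(P_0)=0$, and $\Sigma_0=\sqrt{2\pi}\,s^5I$.

For $\delta\in(0,1/2)$, choose $s$ so that $v_0=(1-\delta)v$. All these distributions are centers once $M$ exceeds a threshold depending only on $\bar v$. On the neighborhood of any center,

$$
\Sigma=\Sigma_0+O(\varepsilon_n),\qquad v(P)=(1+o(1))v_0. \tag{15}
$$

For these Gaussian centers, therefore, $\mathcal N\subset\mathcal P$ for large $n$.

### C. Proof of Theorem 2

The upper bound in (6) follows from (5) and (8).

For the lower bound, apply Lemma 1 at a Gaussian center with $\|\theta\|=\rho$. By part (a) and the bound $\|\gamma_\theta(u)\|\le C|u|^3$,

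$$
\|b_h\|=\frac{\beta'h^2}6\Big|\int K'(u)\{u-\psi(u)\}\,du\Big|+o(h^2).
$$

The function $u-\psi(u)$ can be any smooth odd function that is bounded in absolute value by $|u|^3$ and equals $u$ for large $|u|$. Such functions approximate $|u|^3\operatorname{sign}K'(u)$ almost everywhere. By dominated convergence, the integral can be made arbitrarily close to $3\bar U$. Now use (5) and (15), and let $\beta'\uparrow\beta$ and $\delta\downarrow0$. This proves (6).

The expression in braces has a unique minimizer in $h$. Its minimum is proportional to $\bar U^{6/7}V^{4/7}$, which does not change when $K$ is rescaled. We may thus assume $\bar U=1/7$. Integration by parts and $|u-\psi_*(u)|\le|u|^3$ give

$$
1=-\int uK'\le-\int\psi_*K'+3\bar U\le\Big(\frac{16V}{105}\Big)^{1/2}+\frac37 .
$$

Hence $V\ge15/7$. Equality forces $K'\propto\psi_*$, so that $K$ is the Biweight kernel. Conversely, that kernel has $\bar U=1/7$ and $V=15/7$, which yields (3). ∎

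### D. Proofs of Theorems 3 and 4

Theorem 4(i) follows from (5), (8) and (15).

For the lower bounds, we restrict attention to the family of Lemma 1. We subtract $\tilde\theta_0$ from $T$, so that $T$ estimates $\theta$. Write $m(\theta)=\mathrm E_\theta T$, let $S_\theta$ be the score, and let $(\lambda_j,e_j)$ be orthonormal eigenpairs of $\Sigma_0$.

In each argument, we first let $n\to\infty$, and then let $\beta'\uparrow\beta$ and $\|\psi\|^2\to16/105$. When $h=\tilde h$, the following ratios do not depend on $n$, and their limits in the second passage are

$$
\rho^2/R^*\to7/3,\qquad \sigma^2v_0/R^*\to7/4. \tag{16}
$$

In proving (ii), we may project $T$ onto the ball of radius $\rho$, and so assume that it is bounded.

*Step 1: a prior on the sphere, for $p\ge2$.* Take $h=\tilde h$. We use an argument of van Trees type [17] with derivatives tangent to the sphere; see [18] for related inequalities on manifolds.

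Let $G\sim N(0,\Sigma_0)$, $e=G/\|G\|$, $\theta=\rho e$, and $\Pi=I-ee^\top$. For fixed data, the function $G\mapsto L_{\rho e}$ is bounded. Its gradient is $O(1/\|G\|)$, which is locally integrable as $p\ge2$. Gaussian integration by parts gives

$$
\mathrm E[G\,L_\theta]=\rho\,\mathrm E\big[\|G\|^{-1}\Sigma_0\Pi\,\nabla L_\theta\big].
$$

Write $G=\ell\,\Sigma_0^{1/2}\omega$, where $\omega$ is uniform on the unit sphere and $\ell^2$ is an independent chi-squared variable with $p$ degrees of freedom. Put $\xi=\omega^\top\Sigma_0\omega$. Then $\|G\|=\ell\xi^{1/2}$ and $\mathrm E\ell=(p-1)\mathrm E\ell^{-1}$.

Define a prior on $\theta$ by $\mathrm E_\pi[\cdot]=\mathrm E[\xi^{1/2}\,\cdot\,]/\mathrm E\xi^{1/2}$. The identity becomes

$$
(p-1)\,\mathrm E_\pi[e\,L_\theta]=\rho\,\mathrm E_\pi[\xi^{-1}\Sigma_0\Pi\,\nabla L_\theta].
$$

Take the inner product with $T$ and integrate over the data. Fubini's theorem applies by (13). With $\mu=\mathrm E_\pi[e^\top m(\theta)]/\rho$, we obtain

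$$
(p-1)\mu=\mathrm E_\pi\mathrm E_\theta\big[\xi^{-1}(T-m(\theta))^\top\Sigma_0\Pi S_\theta\big].
$$

The Cauchy–Schwarz inequality and (13) now give

$$
\mathrm E_\pi\operatorname{tr}\operatorname{Cov}_\theta T\ge\frac{\mu^2\sigma^2v_0\,\vartheta}{1+Ch},\qquad
\vartheta=\frac{(p-1)^2}{v_0\,\mathrm E_\pi[\xi^{-2}\operatorname{tr}(\Sigma_0\Pi\Sigma_0^{-1}\Pi\Sigma_0)]}.
$$

By Jensen's inequality, $\mathrm E_\pi\|m(\theta)-\theta\|^2\ge\rho^2(1-\mu)^2$. Adding the two bounds and minimizing over $\mu$ gives

$$
\mathrm E_\pi\mathrm E_\theta\|T-\theta\|^2\ge\frac1{1+Ch}\cdot\frac{\rho^2\sigma^2v_0\vartheta}{\rho^2+\sigma^2v_0\vartheta}.
$$

By (16), the minimax risk is therefore at least

$$
\Big(\frac{7\vartheta}{4+3\vartheta}-o(1)\Big)R^*. \tag{17}
$$

It remains to evaluate $\vartheta$. If $\Sigma_0=\lambda I$, then $\xi=\lambda$ and the trace is $\lambda(p-1)$. Thus $\vartheta=1-1/p$, and $7\vartheta/(4+3\vartheta)=1-4/(7p-3)$.

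In general, with constants depending only on $M$,

$$
\operatorname{tr}(\Sigma_0\Pi\Sigma_0^{-1}\Pi\Sigma_0)=v_0-2e^\top\Sigma_0e+(e^\top\Sigma_0^{-1}e)(e^\top\Sigma_0^2e)=v_0+O(1).
$$

The variable $\xi$ lies in $[c,C]$, has mean $v_0/p$, and has variance at most $2\|\Sigma_0\|^2/p$. Taylor's formula gives $\mathrm E\xi^k=(v_0/p)^k\{1+O(1/p)\}$ for $k=1/2$ and $k=-3/2$. Hence $\mathrm E_\pi\xi^{-2}=(p/v_0)^2\{1+O(1/p)\}$ and $\vartheta\ge1-C_M/p$. Since $7\vartheta/(4+3\vartheta)\ge\min(\vartheta,1)$, (17) gives the bound $1-C_M/p$. For $p=1$, both bounds of this step are trivial on taking $C_M\ge1$.

*Step 2: a prior on the vertices of a box, for fixed $p$.* Choose $h$ so that $\sigma^2v_0=\rho^2$, that is, $h^7=36v_0/(n\beta'^2\|\psi\|^2)$. In the second passage to the limit,

$$
(h/\tilde h)^7\to3/4,\qquad \rho^2/R^*\to(7/3)(3/4)^{4/7}. \tag{18}
$$

Use the uniform prior on the points $\sum_j\pm\sigma\lambda_j^{1/2}e_j$, all of which have norm $\rho$. To bound the risk in coordinate $j$, reveal the other signs. Two points $\theta,\theta'$ remain, and the Bayes risk of this two-point problem is

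$$
\sigma^2\lambda_j\int\frac{2L_\theta L_{\theta'}}{L_\theta+L_{\theta'}}. \tag{19}
$$

Since $p$ is fixed, (R1) implies that all $x_i$ satisfy $\|x_i\|\le h^{-1/4}$ with probability tending to one. For such $x$, both $s=\theta^\top x$ and $s'=\theta'^\top x$ have absolute value at most $h^{3/2}$. Integrating (14) gives

$$
W:=\frac{q_{s'}(y)}{q_s(y)}-1=(s'-s)\frac{a_0h}{f_0(0)}\big\{\psi(y/h)+O(h^{1/2})\mathbf 1_{|y|\le Ch}\big\}.
$$

Set $W=0$ for the other $x$. Under $P_\theta$, we have $\mathrm EW=0$, $|W|\le Ch^{5/2}$, and

$$
n\,\mathrm EW^2=(1+o(1))\,\sigma^{-2}(\theta'-\theta)^\top\Sigma_0^{-1}(\theta'-\theta)\to4.
$$

Lindeberg's theorem gives $\sum_iW_i\Rightarrow N(0,4)$. Also $\sum_iW_i^2\to4$ in probability, because $n\mathrm EW^4\to0$. Expanding $\log(1+W_i)$, we conclude that $\log(L_{\theta'}/L_\theta)\Rightarrow N(-2,4)$.

The integral in (19) is the expectation of a bounded continuous function of this log-likelihood ratio. It therefore converges to its value for the pair $N(\pm1,1)$, which is

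$$
\int\frac{2\varphi(y-1)\varphi(y+1)}{\varphi(y-1)+\varphi(y+1)}\,dy=\exp\Big(-\frac12\Big)\int\frac{\varphi(y)}{\cosh y}\,dy .
$$

Summing over $j$ and using (18) gives the bound $(\eta_0-o(1))R^*$.

Every subsequence has a further subsequence along which $p$ is constant or tends to infinity. In the first case, Steps 1 and 2 both apply. In the second case, the factor from Step 1 tends to one. This proves Theorem 4(ii).

*Step 3: the bias–variance tradeoff.* Take $h=\tilde h$, and let $T$ satisfy the bounds in (iii). Along the segment $\theta=te_j$, $|t|\le\rho$,

$$
2(\rho-b_n)\le e_j^\top\{m(\rho e_j)-m(-\rho e_j)\}
=\int_{-\rho}^{\rho}\operatorname{Cov}_{te_j}(e_j^\top T,\,e_j^\top S_{te_j})\,dt .
$$

Fubini's theorem applies because $T$ and the score have bounded second moments on the segment. By (13), the integrand is at most $\{(1+Ch)\,e_j^\top\Gamma_ne_j/(\sigma^2\lambda_j)\}^{1/2}$. Rearranging and summing over $j$ gives

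$$
(1+Ch)\operatorname{tr}\Gamma_n\ge\sigma^2v_0\,(1-b_n/\rho)_+^2 .
$$

Minimizing over $b_n$ shows that

$$
(1+Ch)(b_n^2+\operatorname{tr}\Gamma_n)\ge\frac{\rho^2\sigma^2v_0}{\rho^2+\sigma^2v_0}.
$$

By (16), the ratio of the right-hand side to $R^*$ tends to one.

For fixed $p$, Theorem 1, (8) and (15) show that $\hat\theta$ satisfies the bounds with

$$
b_n=(1+o(1))\frac{\beta\tilde h^2}{14},\qquad \Gamma_n=(1+o(1))\frac{15\,\Sigma_0}{7n\tilde h^3}.
$$

These give $b_n^2+\operatorname{tr}\Gamma_n=(1+o(1))R^*$, which proves Theorem 4(iii).

*Step 4: the class $\mathcal P$.* The Gaussian centers of Appendix B have $\Sigma_0\propto I$, $v_0=(1-\delta)v$, and $\mathcal N\subset\mathcal P$. By Theorem 4(ii), the minimax risk over $\mathcal P$ is at least $(\eta_p-o(1))(1-\delta)^{4/7}R^*(v,\beta)$. Letting $\delta\downarrow0$ gives the lower bound in Theorem 3. The risk of $\hat\theta$ is given by Theorem 2. ∎

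### E. Proof of Theorem 5

Fix $\alpha$. Applying Theorem 1 and (8) to the pilot, write $\check\theta-\tilde\theta=\zeta+\xi$, where $\zeta$ is its centered linear term. Uniformly over $\mathcal P$,

$$
\|\operatorname{Cov}\zeta\|=O\big((nh_0^3)^{-1}\big)=O(h_0^4/p),\qquad
(\mathrm E\|\xi\|^2)^{1/2}\le\frac{\beta\alpha^2h_0^2}{14}+o(h_0^2).
$$

Put $d_k=\hat\theta_k-\tilde\theta$ and $W=\|\xi\|+\max_k|\zeta^\top d_k|/\|d_k\|$, with $0/0=0$. The number of candidates is fixed, and they are independent of $\zeta$. The maximum therefore has second moment $O(h_0^4/p)=o(h_0^4)$. Hence

$$
(\mathrm EW^2)^{1/2}\le\frac{\beta\alpha^2h_0^2}{14}+o(h_0^2).
$$

By the definition of $\hat k$, for every $k$,

$$
\|d_{\hat k}\|^2-\|d_k\|^2\le2(d_{\hat k}-d_k)^\top(\zeta+\xi)\le2W(\|d_{\hat k}\|+\|d_k\|).
$$

Thus $\|d_{\hat k}\|\le\|d_k\|+2W$.

The ratio $\tilde h/h_0=(315\bar v/\beta^2)^{1/7}$ is constant. For small $\alpha$, some $k$ therefore satisfies $|k\alpha h_0-\tilde h|\le\alpha h_0$. For this $k$, (5) and (8) with sample size $n-\lceil\alpha n\rceil$ give

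$$
\mathrm E\|d_k\|^2\le(1+C\alpha+o(1))R^*(v,\beta),
$$

where $C$ depends only on $\bar v$ and $\beta$. The ratio $R^*/h_0^4$ also depends only on $\bar v$ and $\beta$, so Minkowski's inequality completes the proof. ∎
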